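# A Classification of Composable Mind Change Counters

Claude

*Autonomous unpublished manuscript*

## Abstract

A mind change bound equips a learner with a counter that must move whenever the hypothesis is revised. Sharma, Stephan and Ventsov distinguished constant bounds (Type 1), ordinal bounds (Type 2), and bounds given by linear orders (Type 3) or partial orders (Type 4) without infinite recursive descending sequences. This paper shows that their list is complete within a much wider framework.

A *scheme* is a rule for moving counters that is determined by finite sets of counter values, allows steps to be skipped, and is closed under deleting values and under replacing values by whole counters. The rule need not come from an order or a binary relation, and there are continuum many schemes. If infinite recursive runs of the counter are forbidden, every scheme that permits two steps has exactly the power of Type 1, 3 or 4. Only one scheme gives Type 1 and only one gives Type 3. If all infinite runs are forbidden, every such scheme has the power of Type 1 or 2.

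For counting down in partial orders, closure under replacement is unnecessary: every class defined by forbidden finite suborders gives a fixed constant bound, Type 3 or Type 4. In general it cannot be dropped, since bad sequences in interval orders give a notion strictly between Types 3 and 4.

## 1 Introduction

In identification in the limit [5, 11], a recursive learner reads the values $f(0), f(1), \ldots$ of a recursive function and outputs programs. It Ex-learns $f$ if these converge to a program for $f$. The number of revisions, or mind changes, is a standard measure of the difficulty of the task.

Barzdins and Freivalds [2] considered numerical bounds on mind changes. Freivalds and Smith [10] let the learner count down from a constructive ordinal, and such bounds were later obtained for concrete language classes [1, 8]. Sharma, Stephan and Ventsov [13] asked which ways of bounding mind changes exist beyond ordinals. They found two more and proved that the following types form a proper hierarchy.

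- **Type 1:** the counter goes down in a finite linear order.
- **Type 2:** it goes down in a recursive well-order.
- **Type 3:** it goes down in a recursive linear order with no infinite recursive descending sequence.
- **Type 4:** it goes down in a recursive partial order with no such sequence.

They characterized Type 2 by convergence on all inputs and Type 4 by convergence on all recursive inputs. Hence no counter that stops on all recursive inputs can exceed Type 4. But there is room for many notions below it. A counter might range over orders of bounded width. It might be required to produce a bad sequence, as in arguments based on well-quasi-orders [8]. Its values might have to form a clique in a graph or an independent set in a hypergraph.

The question studied here is whether the four types are a few examples among many, or all that there is.

**The Classification of Schemes:** A counter is described by its *runs*, the sequences of values that it may pass through. Runs are assumed to be closed under subsequences. A scheme specifies which finite parts a counter may have, and it is closed under restriction and composition. Composition replaces each value by a counter of its own. It is the operation that builds $\omega^2$ from $\omega$, and it underlies the union theorem of [13].

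Theorems 3.3 and 3.4 determine the power of every scheme. Table 1 gives the result.

| Scheme | No infinite recursive run | No infinite run |
|---|---|---|
| no run has two steps | one mind change | one mind change |
| values may be used in any order | Type 1 | Type 1 |
| linear orders | Type 3 | Type 2 |
| every other scheme | Type 4 | Type 1 or Type 2 |

*Table 1: The power of schemes. The last three rows assume that some run has two steps.*

The substance is in the last row. For example, take three values of which any two may be used, or three values that follow one another as in rock, paper, scissors. Either system generates a scheme whose counters simulate every Type 4 counter.

**Mind Changes and Partial Orders:** Suppose the counter goes down in a partial order, and an arbitrary family of finite suborders is forbidden. If the length of chains is bounded, so is the number of mind changes. Otherwise the power is Type 3 when some finite binary tree is forbidden, and Type 4 when none is (Theorem 4.3).

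**A Notion Between Types 3 and 4:** For other rules, closure under composition matters. Bad sequences in interval orders learn more than Type 3 and less than Type 4 (Theorem 5.1).

**Earlier Work:** Apart from [13], the closest learning framework known to me is that of Case and Kötzing [4], who count down along graphs without infinite recursive paths.

Recursion theory offers many single structures that have infinite runs but no recursive ones. Examples are the linear order of Tennenbaum and Denisov (see [12]), Specker's colouring [14], and the trees and quasi-orders of [3, 6]. Section 3 uses their idea of waiting for a recursive sequence and then excluding its continuation. The additional task here is to keep a prescribed tree of runs, using only the means of an arbitrary scheme.

It is also known that passing to a recursive linear extension can force a recursive descending sequence (see [7]). Sections 4 and 5 adapt from [13, Theorem 2.3] the idea of following the best of finitely many counter values.

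## 2 Counters and Schemes

Finite objects are identified with their codes, and $\varphi_0,\varphi_1,\ldots$ is an acceptable numbering. The empty string is $\lambda$, and positions in strings are numbered from 0.

**Definition 2.1** A *counting system* consists of a nonempty set of *values* and a set of finite sequences of values, called *runs*, such that:

- every sequence of length at most 1 is a run;
- no run repeats a value;
- every subsequence of a run is a run.

An infinite sequence is a run if all its finite prefixes are. A *counter* is a counting system whose values and finite runs form recursive sets and which has no infinite recursive run. It is *strong* if it has no infinite run at all.

A partial order is viewed as the system of its strictly descending sequences, unless another rule is named. A system is *linear* if it arises in this way from a linear order. It is *free* if every sequence without repetitions is a run.

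A learner $M$ makes a mind change at the input $\sigma a$ if $M(\sigma a)\ne M(\sigma)$. It *respects* a counter if one can recursively attach a value to each mind change so that the values along every input form a run. In [13] a counter also has an initial value and may have an enumerable set of values. Adding a greatest element and renaming the values shows that the four types are the same under both conventions.

Write $\mathrm{Type}_k$ for the collection of classes that are Ex-learnable with a bound of Type $k$. Write $\mathrm{Ex}_n$ for those learnable with at most $n$ mind changes on every input.

A word over the values of a system is *admissible* if each of its subsequences without repetitions is a run. Two facts will be used:

- Admissibility is preserved by deleting a letter and by repeating a letter in place.
- A word without repetitions is admissible iff it is a run.

Let $A$ be a counting system, and let $B_a$ be a counting system for each value $a$ of $A$. The *composition* $A[B_a:a\in A]$ has as its values the disjoint union of the *blocks* $B_a$. A sequence is a run iff

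1. the word listing the blocks of its entries is admissible in $A$, and
2. for each $a$, its entries in $B_a$ form a run of $B_a$.

Empty blocks are allowed and are simply omitted. If $A$ has the values 0 and 1, the composition is written $A[B_0,B_1]$. For partial orders, composition is the lexicographic sum.

**Definition 2.2** A *scheme* is a nonempty class of finite counting systems that is closed under isomorphism, restriction to nonempty sets of values, and composition.

For any class $\mathcal K$ of finite systems, a *$\mathcal K$-counter* is a counter all of whose finite restrictions belong to $\mathcal K$. The collection $\mathrm{Ex}[\mathcal K]$ consists of the classes Ex-learned by a learner that respects a $\mathcal K$-counter. The collection $\mathrm{Ex}^{s}[\mathcal K]$ is defined in the same way with strong counters.

The following rules all give schemes:

- descending sequences in partial orders;
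- *bad* sequences in partial orders, that is, sequences with $x_i\not\le x_j$ for all $i<j$;
- sequences in tournaments in which each entry beats all later ones;
- cliques in graphs, listed in any order;
- independent sets in 3-uniform hypergraphs, listed in any order.

For any $X\subseteq\{5,6,\ldots\}$, the graphs with no induced cycle of length in $X$ are closed under substitution. So there are continuum many schemes.

Counters are compared by simulation. A counter $C'$ *simulates* $C$ if there is a recursive map $c$ from the nonempty runs of $C$ to the values of $C'$ such that
$$c(q_1),\ c(q_1q_2),\ \ldots,\ c(q_1\ldots q_n)$$
is a run of $C'$ whenever $q_1\ldots q_n$ is a run of $C$. A learner that respects $C$ then also respects $C'$.

Let $V$ be a nonempty recursive set of nonempty binary strings. A *chain* in $V$ is a sequence of members in which each is a proper prefix of the next. A counting system *covers* $V$ if its set of values is $V$ and every chain is a run. Call $V$ *thin* if no infinite recursive binary sequence has infinitely many prefixes in $V$. For a counter $C$, put
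$$V_C=\{0^{q_1}1\,0^{q_2}1\ldots0^{q_n}1 : q_1q_2\ldots q_n\text{ is a nonempty run of }C\}.$$

**Proposition 2.3** *Let $C$ be a counter.*

(a) *$V_C$ is thin, and every counter covering $V_C$ simulates $C$.*

(b) *$C$ is simulated by a counter of Type 4.*

(c) *If $C$ is strong, it is simulated by a counter of Type 2.*

(d) *If all runs of $C$ have length at most $n$, then every counter with a run of length $n$ simulates $C$.*

**Proof** A binary sequence with infinitely many prefixes in $V_C$ codes an infinite run, and the codes of the prefixes of a run form a chain. This gives (a).

For (b), order $V_C$ by putting each string below its proper prefixes. This order covers $V_C$, and it is a counter by thinness.

For (c), the tree of runs has no infinite branch. Its Kleene–Brouwer order is therefore a recursive well-order, in which each run lies below its proper prefixes.

For (d), map all runs of length $k$ to the $k$-th entry of the given run. ∎

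## 3 Classifying the Schemes

The proof has two parts. First, every scheme in the last row of Table 1 is shown to contain a small configuration called a fork. Second, one fork is shown to suffice for simulating every counter.

A *fork* in a system consists of values $p_0,p_1$ and words $u_0,u_1$ such that, for $i=0,1$,

- $p_iu_i$ has no repetitions and is not a run;
- $p_{1-i}u_i$ is admissible.

So each of the two values rules out a continuation that the other permits. Note that $u_i$ is nonempty and does not contain $p_i$.

**Lemma 3.1** *If a scheme has a member that is not free and a member that is not linear, then some member has a fork.*

**Proof** Use the first of the following cases that applies.

*Some member has distinct values $a,b$ such that neither $ab$ nor $ba$ is a run.* Take $p_0=a$, $u_0=b$, $p_1=b$ and $u_1=a$.

*The scheme contains the free system $E$ on $\{0,1\}$.* Take a member $G$ that is not free, and a shortest sequence $a_1\ldots a_k$ in $G$ that has no repetitions and is not a run. In $E[G,G]$, let $p_i$ be the copy of $a_1$ in block $i$, and let $u_i$ be the copy of $a_2\ldots a_k$ in block $i$. Then $p_iu_i$ is not a run, while $p_{1-i}u_i$ is.

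In the remaining cases, any two distinct values of a member form a run in exactly one order.

*Some member has runs $ab$, $bc$ and $ca$.* Take $p_0=a$, $u_0=c$, $p_1=b$ and $u_1=a$. The words $ac$ and $ba$ are not runs, while $bc$ and $aa$ are admissible.

*Otherwise.* Each member is linearly ordered by its runs of length 2, and all its runs are descending. In a member that is not linear, some descending sequence is not a run. Take a shortest one, $a_1\ldots a_k$, and put
$$p_0=a_1,\qquad u_0=a_2\ldots a_k,\qquad p_1=a_2,\qquad u_1=a_1.$$
The words $p_0u_0$ and $p_1u_1$ are not runs. The words $p_1u_0$ and $p_0u_1$ arise from runs by repeating the first letter, so they are admissible. ∎

**Theorem 3.2** *Suppose that a scheme $\mathcal K$ has a member with a fork and a member with a run of length 2. Then every thin set is covered by a $\mathcal K$-counter.*

**Proof** Fix $F\in\mathcal K$ with a fork $p_0,p_1,u_0,u_1$. Fix $D\in\mathcal K$ with values $0,1$ in which $01$ is a run. Let $V$ be thin.

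The idea is to make a recursive run choose one side of a fork. This commits it to one bit of a binary sequence. If it could choose forever, it would compute a sequence with infinitely many prefixes in $V$.

*Splitting into pieces.* A *piece* is a recursive set $U\subseteq V$, given by an index, together with parameters $(e,n)$ such that all strings in $U$ are longer than $n$. The first piece is $V$, with parameters $(0,0)$.

A nonempty piece $U$ with parameters $(e,n)$ is split as follows. Let $v$ be its first string in length-lexicographic order, and let $U'=U-\{v\}$.

Let $x_0,x_1,\ldots$ be the strings coded by $\varphi_e(0),\varphi_e(1),\ldots$. Say that $x_m$ is *visible at $s$* if $m<s$ and all of $x_0,\ldots,x_m$ are computed within $s$ steps and are shorter than $s$.

Let $t$ be the least $s$ at which an entry belonging to $U'$ is visible, with $t=\infty$ if there is none. If $t<\infty$, call the first such entry the *trigger*, and let $i$ be its bit at position $n$. A string in $U'$ is *early* if it is shorter than $t$, and *late* otherwise. The trigger is early.

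Give each $\sigma\in U'$ a label from $F$, by induction on its length.

1. If $\sigma$ is early, its label is $p_{\sigma(n)}$.
2. If $\sigma$ is late and extends an early string labelled $p_i$, its label is $p_i$. Such a string is a *survivor*.
3. Otherwise, list the labels of those entries $x_m\in U'$ that come after the trigger and are visible at $|\sigma|$. Let $j<|u_i|$ be largest such that the first $j$ letters of $u_i$ form a subsequence of this list. The label of $\sigma$ is the next letter, $u_i(j)$.

Whether $\sigma$ is early is decided by examining the stages up to $|\sigma|$. Rule 3 refers only to shorter strings. So the labelling is recursive, uniformly in the piece.

Let $U_{a,0}$ and $U_{a,1}$ be the sets of early and of late strings with label $a$. The nonempty ones are the *children* of $U$. There are at most $2|F|$ of them. Since $u_i$ does not contain $p_i$, the survivors, if there are any, form the single child $U_{p_i,1}$.

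This child gets the parameters $(e,n+1)$. Its strings are long enough because they properly extend strings of $U$. Every other child gets the parameters $(e+1,0)$.

*The counting system.* Define a system $C(U)$ on each piece by
$$C(U)=D\Big[\{v\},\ F\big[\,D[C(U_{a,0}),C(U_{a,1})]:a\in F\,\big]\Big].$$
Since $v$ is removed, the length-lexicographic position of a string in a child is smaller than its position in $U$. Thus the recursion terminates on every finite set of strings.

It follows that the finite runs of $C(V)$ are decidable. It also follows, by induction, that all finite restrictions of $C(V)$ belong to $\mathcal K$.

*Claim 1. Every chain in a piece $U$ is a run of $C(U)$.*

Use induction on the largest position of a member of the finite chain. If $v$ occurs, it comes first, and early strings come before late ones. So the conditions imposed by $D$ hold. The subsequence in each child is a run by induction. It remains to check that the word of labels is admissible in $F$.

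All members of the chain have the same bit at position $n$. If none is late, all labels are equal. The late members have the same prefixes of length below $t$, so either all of them are survivors or none is. If all are survivors, every label is $p_i$.

Suppose that there are late members and none is a survivor. Then any early members have the label $p_{1-i}$. The number $j$ in rule 3 does not decrease with length. So the word of labels arises from $p_{1-i}u_i$ by deleting letters and repeating letters in place, and it is admissible.

*Claim 2. Along every infinite sequence of successive children starting at $V$, the first parameter is unbounded.*

Otherwise there are pieces $U_0\supset U_1\supset\cdots$, where $U_n$ has parameters $(e,n)$ and $U_{n+1}$ is its nonempty set of survivors. Each $U_n$ then has a trigger. Let $t_n$ and $i_n$ be the corresponding stage and bit. They can be found by search, so $\beta=i_0i_1\ldots$ is recursive. Every string in $U_m$ begins with $i_0\ldots i_{m-1}$.

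Given $n$, choose $m>\max(n,t_n)$ and $\sigma\in U_m$. As a survivor of $U_n$, the string $\sigma$ has a prefix in $U_n$ that is shorter than $t_n$. This prefix is also a prefix of $\beta$, and it is longer than $n$. So $\beta$ has infinitely many prefixes in $V$, contrary to thinness.

*Claim 3. $C(V)$ has no infinite recursive run.*

Suppose that $\varphi_e$ lists an infinite run $x_0,x_1,\ldots$. By the definition of composition, its entries in any piece $U$ form a run of $C(U)$.

A piece containing infinitely many entries has a child containing infinitely many. Follow such children from $V$. The first parameter grows by at most one at each step and is unbounded by Claim 2. Hence there is a piece $U$ with first parameter $e$ which has a child that contains infinitely many entries and is not the set of survivors.

This piece has a trigger, with label $p_i$, and so it has only finitely many early strings. Therefore infinitely many entries are labelled by rule 3.

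The number $j$ in that rule is eventually constant as the length grows. Consider its final value. The first $j$ letters of $u_i$ occur in order as labels of entries after the trigger, and infinitely many entries have the label $u_i(j)$. So the first $j+1$ letters occur in order as well. The entries involved eventually become visible, and the maximality of $j$ forces $j+1=|u_i|$.

Thus $p_iu_i$ is a subsequence of the labels of a run of $C(U)$. This is impossible, because $p_iu_i$ is not admissible.

By Claims 1 and 3, $C(V)$ is a $\mathcal K$-counter covering $V$. ∎

The classification now follows.

**Theorem 3.3** *Let $\mathcal K$ be a scheme. If no member has a run of length 2, then $\mathrm{Ex}[\mathcal K]=\mathrm{Ex}^s[\mathcal K]=\mathrm{Ex}_1$. Otherwise:*

(a) *if all members are free, then $\mathrm{Ex}[\mathcal K]=\mathrm{Type}_1$;*

(b) *if all members are linear, then $\mathrm{Ex}[\mathcal K]=\mathrm{Type}_3$;*

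(c) *in every other case, $\mathrm{Ex}[\mathcal K]=\mathrm{Type}_4$.*

**Proof** The first statement follows from Proposition 2.3(d). If some member has a run of length 2, repeated composition gives members with arbitrarily long runs.

In case (a), every $\mathcal K$-counter is free. It must be finite, since otherwise a listing of its values would be an infinite recursive run. So exactly the constant bounds are obtained.

In case (b), $\mathcal K$ consists of all finite linear orders. Its counters are exactly those of Type 3.

In case (c), Lemma 3.1 and Theorem 3.2 apply. By Proposition 2.3(a), every counter is simulated by a $\mathcal K$-counter. Proposition 2.3(b) gives the reverse inclusion. ∎

The second type appears when all infinite runs are forbidden.

**Theorem 3.4** *Let $\mathcal K$ be a scheme in which some member has a run of length 2. If there is an infinite strong $\mathcal K$-counter, then $\mathrm{Ex}^s[\mathcal K]=\mathrm{Type}_2$. Otherwise $\mathrm{Ex}^s[\mathcal K]=\mathrm{Type}_1$.*

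**Proof** The second statement holds because the members of $\mathcal K$ have arbitrarily long runs. For the first, Proposition 2.3(c) gives $\mathrm{Ex}^s[\mathcal K]\subseteq\mathrm{Type}_2$.

Conversely, let $A$ be an infinite strong $\mathcal K$-counter, with its values renamed as $0,1,2,\ldots$. Let $D$ be as in Theorem 3.2. Let $T$ be the tree of runs of a Type 2 counter. For $\sigma\in T$, define a system on the extensions of $\sigma$ in $T$ by
$$C_\sigma=D\big[\{\sigma\},\ A[C_{\sigma a}:\sigma a\in T]\big].$$
The recursion terminates on finite sets. So $C_\lambda$ is recursive, its finite restrictions belong to $\mathcal K$, and every chain in $T$ is a run.

Suppose that $C_\sigma$ has an infinite run. This run meets only finitely many blocks $C_{\sigma a}$, for otherwise its first visits to them would give an infinite run of $A$. Hence some $C_{\sigma a}$ has an infinite run. Iterating this step produces an infinite branch of $T$, which does not exist. So $C_\lambda$ is strong, and it simulates the given counter. ∎

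The two theorems can give very different answers for one scheme. Consider independent sets in 3-uniform hypergraphs that have no four vertices spanning four edges. These form a scheme, since a triple with exactly two vertices in one block is never an edge of a composition. By Ramsey's theorem, all strong counters of this scheme are finite, so they give Type 1. By Theorem 3.3, its counters give all of Type 4.

One could also define composition so that a run may never return to a block it has left. The admissible words are then the runs with letters repeated in place. The two facts about admissibility listed in Section 2 still hold, and so the proofs of Theorems 3.3 and 3.4 apply to this definition as well.

## 4 Mind Changes and Partial Orders

Many familiar classes of partial orders, such as those of width at most $k$ for $k\ge2$, are not closed under composition. This section classifies them too. Counters here always go down.

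A *pace* for a set $V$ of binary strings is a recursive sequence $0=s_0<s_1<\cdots$ such that, for every $m$, there is a chain $\sigma_0,\ldots,\sigma_m$ in $V$ with $s_n\le|\sigma_n|<s_{n+1}$ for all $n\le m$.

**Lemma 4.1** *If $C$ is a counter and $V_C$ has no pace, then a linear counter simulates $C$.*

**Proof** Run the construction of Theorem 3.2 on $V_C$ with two changes. Let $D$ and $F$ be two-element linear orders, where $F$ has the values $p<q$. Give the label $p$ to all early strings and to all late strings with an early prefix, the latter being the survivors. Give the other late strings the label $q$.

The resulting system is linear. The labels along a chain are all equal, so Claim 1 holds. The word $pq$ is not admissible, so Claim 3 follows from Claim 2 as before, with $p$ and $q$ in place of $p_i$ and $u_i$.

Suppose that Claim 2 fails, with survivor pieces $U_0\supset U_1\supset\cdots$ and trigger stages $t_0,t_1,\ldots$. All strings in $U_{n+1}$ have length at least $t_n$, and its trigger is shorter than $t_{n+1}$. So $0<t_0<t_1<\cdots$. A string in $U_{m+1}$ has an early prefix in each of $U_0,\ldots,U_m$. Hence $0,t_0,t_1,\ldots$ is a pace, a contradiction. ∎

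Let $B_0$ be the one-element order. Let $B_{h+1}$ consist of two mutually incomparable copies of $B_h$ below a new greatest element.

**Lemma 4.2** *Let $Q$ be a counter of Type 4. If $V_Q$ has a pace, then $Q$ contains every $B_h$ as a suborder.*

**Proof** A *ladder* is a recursive sequence of explicitly given, nonempty finite antichains $L_0,L_1,\ldots$ in $Q$, such that each member of $L_{n+1}$ is strictly below some member of $L_n$. The sets $L_n$ are its *levels*. Since levels are antichains, no element is above or equal to an element of an earlier level.

First a ladder is obtained from the pace. Let $E_n$ be the finite set of last entries of those runs whose codes have length in $[s_n,s_{n+1})$. For every $m$ there are $q_0>\cdots>q_m$ with $q_n\in E_n$.

Let $L_0$ consist of the maximal elements of $E_0$. Let $L_{n+1}$ consist of the maximal elements among those members of $E_{n+1}$ that lie strictly below a member of $L_n$. By induction, each $q_n$ as above is below or equal to a member of $L_n$. So all levels are nonempty.

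It is now shown by induction on $h$ that the union of every ladder contains $B_h$. This is clear for $h=0$. Assume it for $h$ and consider any ladder.

Every element is reached from $L_0$ by descending one level at a time. As $L_0$ is finite, some $r\in L_0$ reaches all levels in this way. Keeping only the elements reached from $r$, one may assume that $L_0=\{r\}$.

There is an $n\ge1$ such that no element of a level $L_k$ with $k\ge n$ lies above an entire level. Suppose not. An element above all of $L_m$ is also above all later levels. Among these levels one could search for the next element that lies above an entire level. Repeating the search would give an infinite recursive descending sequence in $Q$.

By induction, the ladder $L_n,L_{n+1},\ldots$ contains a copy $X$ of $B_h$. Let $x$ be its greatest element. For all $m$ beyond the levels that meet $X$, put
$$L'_m=\{y\in L_m:y\not<x\}.$$
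These sets are nonempty by the choice of $n$. If $y\not<x$ and $y<y'$, then $y'\not<x$. So they form a ladder, which contains a copy $X'$ of $B_h$.

No member of $X'$ is below a member of $X$, since none is below $x$. None is above or equal to a member of $X$, since $X'$ lies on later levels. Thus $\{r\}\cup X\cup X'$ is a copy of $B_{h+1}$. ∎

**Theorem 4.3** *Let $\mathcal K$ be a nonempty class of nonempty finite partial orders, closed under isomorphism and nonempty suborders.*

(a) *If the largest linear order in $\mathcal K$ has $n$ elements, then $\mathrm{Ex}[\mathcal K]=\mathrm{Ex}_n$.*

(b) *If $\mathcal K$ contains all finite linear orders but omits some $B_h$, then $\mathrm{Ex}[\mathcal K]=\mathrm{Type}_3$.*

(c) *If $\mathcal K$ contains every $B_h$, then $\mathrm{Ex}[\mathcal K]=\mathrm{Type}_4$.*

**Proof** Part (a) follows from Proposition 2.3(d).

In case (b), every linear counter is a $\mathcal K$-counter. Conversely, if $Q$ is a $\mathcal K$-counter, then $V_Q$ has no pace by Lemma 4.2. By Lemma 4.1, a linear counter simulates $Q$.

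In case (c), consider the order on $V_C$ from the proof of Proposition 2.3(b). Each of its finite suborders embeds into some $B_h$. So every counter $C$ is simulated by a $\mathcal K$-counter. ∎

For example, orders of any fixed width give Type 3, while series-parallel orders give Type 4.

## 5 A Notion Between the Third and Fourth Type

The preceding results assume either closure under composition or counting down in an order. This section shows that the two assumptions cannot both be dropped.

For an element $x$ of a partial order, let $\mathrm{up}(x)=\{y:x<y\}$. An *interval order* is a partial order in which these sets are linearly ordered by inclusion (see [9]). This property depends only on the finite suborders. Let $\mathcal I$ be the class of the systems of bad sequences in finite interval orders. It is closed under restriction, and its counters are the recursive interval orders with no infinite recursive bad sequence.

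For a recursive tree $T\subseteq\{1,2,\ldots\}^*$, let $S_T$ be the class of functions that are almost everywhere 0 and whose nonzero values spell a string in $T$. The natural learner for $S_T$ conjectures that only zeros will follow, and it stops revising once the nonzero values leave $T$. Attaching the string of nonzero values to each mind change shows that this learner respects every counter in which the chains of $T-\{\lambda\}$ are runs.

The following fact is established in the proof of [13, Theorem 2.6]: if $T\subseteq\{1,2\}^*$ is an infinite recursive tree with no infinite recursive branch, then $S_T\notin\mathrm{Type}_3$.

**Theorem 5.1** $\mathrm{Type}_3\subsetneq\mathrm{Ex}[\mathcal I]\subsetneq\mathrm{Type}_4$.

**Proof** A linear order is an interval order, and its bad sequences are the descending ones. Together with Proposition 2.3(b), this gives both inclusions.

*The first inclusion is proper.* Fix disjoint, recursively inseparable enumerable sets $A_1,A_2$. Let $T$ consist of those $\tau\in\{1,2\}^*$ such that $\tau(x)=b$ whenever $x<|\tau|$ enters $A_b$ within $|\tau|$ steps. This is an infinite recursive tree, and its infinite branches separate $A_1$ from $A_2$. So $S_T\notin\mathrm{Type}_3$.

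Let $d(\tau)\le\infty$ be the supremum of the lengths of the extensions of $\tau$ in $T$. Put $\tau<\rho$ iff $d(\tau)<|\rho|$. This is a recursive interval order on $T$, and every chain of strings is a bad sequence in it.

In an infinite bad sequence the lengths are unbounded. So every entry has $d=\infty$ and lies on an infinite branch. If the sequence were recursive, one could separate $A_1$ from $A_2$ by reading, for each $x$, position $x$ of the first entry longer than $x$. Hence the order is an $\mathcal I$-counter, and $S_T\in\mathrm{Ex}[\mathcal I]$.

*The second inclusion is proper.* A *segment* is a string consisting of $m$ copies of a number $m\ge3$. Let $T'$ be the set of prefixes of the strings
$$w_0b_0\ldots w_{k-1}b_{k-1}w_k,$$
where the $w_j$ are segments and $b_0\ldots b_{k-1}\in T$. This is a recursive tree with no infinite recursive branch, so $S_{T'}\in\mathrm{Type}_4$. Suppose that $M$ learns $S_{T'}$ and respects an $\mathcal I$-counter.

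Call an input $\eta$ *ready for* $\tau=b_0\ldots b_{k-1}\in T$ if its nonzero values have the form $w_0b_0\ldots w_{k-1}b_{k-1}$. A *completion* of $\eta$ is an extension whose additional nonzero values form exactly one segment.

For each $m\ge3$, some completion causes at least $m$ mind changes beyond $\eta$. To obtain it, append the $m$ copies of $m$ one at a time. Before the first copy and after each copy, append zeros until $M$ outputs a program for the function that continues with zeros forever. These $m+1$ functions are distinct members of $S_{T'}$.

So the counter values used beyond $\eta$ on completions form an infinite enumerable set. Two of them are comparable, since otherwise a listing of this set would be a recursive bad sequence. A search therefore finds values $z<z'$, together with completions $\zeta$ and $\zeta'$ on which they are respectively used beyond $\eta$.

Start with $\eta_\lambda=\lambda$. Given $\eta_\tau$, find $z_\tau,z'_\tau,\zeta_\tau,\zeta'_\tau$ in this way, and put $\eta_{\tau b}=\zeta_\tau b$ for each $\tau b\in T$. Then $\eta_{\tau b}$ is ready for $\tau b$. On the input $\zeta'_{\tau b}$, the value $z_\tau$ is used before $z'_{\tau b}$. Consequently
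$$z'_{\tau b}\in\mathrm{up}(z_{\tau b})-\mathrm{up}(z_\tau).$$

Let $Z_k=\{z'_\rho:\rho\in T,\ |\rho|=k+1\}$. The finitely many sets $\mathrm{up}(z_\tau)$ with $|\tau|=k$ are nested, and each member of $Z_k$ is missing from one of them. So the smallest of them is disjoint from $Z_k$. One can therefore compute a value $y_k$ among these $z_\tau$ with $\mathrm{up}(y_k)\cap Z_k=\emptyset$.

The set $\mathrm{up}(y_{k+1})$ meets $Z_k$, so $\mathrm{up}(y_k)\subsetneq\mathrm{up}(y_{k+1})$ for all $k$. But $y_j\le y_k$ would imply $\mathrm{up}(y_k)\subseteq\mathrm{up}(y_j)$. Hence $y_0,y_1,\ldots$ is an infinite recursive bad sequence, a contradiction. ∎

## 6 BC-Learning and Language Learning

In [13] the four types are also applied to three further models:

- learning with a prescribed hypothesis space;
- learning languages from text;
- behaviourally correct learning, presented as next value prediction, where the counter must move at some time after each false prediction [13, Definition 4.1].

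**Theorem 6.1** *Theorems 3.3, 3.4 and 4.3 hold in each of these models, with a constant bound $n$ read as a bound on the number of moves of the counter.*

**Proof** Every inclusion in those theorems was proved by simulating one counter with another. A simulation changes neither the outputs of the learner nor the inputs at which its counter moves. It therefore preserves success in each model. ∎

## 7 Conclusion and Future Work

Apart from the case of a single mind change, the four types of Sharma, Stephan and Ventsov are exactly the notions that schemes produce. Theorem 3.3 also explains the position of the third type. When only recursive runs are forbidden, linear orders form the only scheme whose power lies strictly between constant bounds and convergence on all recursive inputs.

The classification does not cover restrictions that finite parts cannot express, such as requiring an ordinal below $\omega^\omega$. Beyond partial orders, it also leaves open the rules that are not closed under composition. A first question is whether bad sequences in classes of partial orders defined by forbidden finite suborders give only finitely many notions between Types 3 and 4.
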